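\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\newcommand{\e}{\mathrm e}
\newcommand{\Px}[1]{\operatorname{Pr}_{#1}}

\title{Estimation of relative risk, odds ratio and their logarithms with guaranteed accuracy in the minimum number of stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two Bernoulli populations with parameters $p_1$ and $p_2$, estimators of the relative risk, the odds ratio and their logarithms are constructed that collect their data in a few stages, the size of each stage being fixed before it starts. The estimators are unbiased. Their relative mean-square error, or mean-square error for the logarithms, is below a target $A$ for all $p_1,p_2\in(0,1)$, and a prescribed ratio of average sample sizes is met exactly. Their efficiency with respect to the Cram\'er--Rao bound can be made $1-O(A)$ uniformly in $p_1,p_2$. The number of stages is shown to be optimal. Suppose that for $p_1,p_2\le 1/2$ the average sample size may exceed the Cram\'er--Rao value by a fraction $O(A^\beta)$, where $0<\beta\le1$. Then, as $A\to0$, an average of $k+o(1)$ stages, $k\ge2$, suffices for all $p_1,p_2\in[x,1/2]$ if and only if $A^{1-\beta}(A\log(1/A))^{k-2}=O(x)$. The necessity holds for all estimators, biased or not.
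\end{abstract}

\section{Introduction}
\label{sec:intro}

Two populations provide independent binary observations with success probabilities $p_1,p_2\in(0,1)$; write $q_i=1-p_i$. The usual measures for comparing them are the \emph{relative risk} (RR) and the \emph{odds ratio} (OR),
\[
\theta=\frac{p_1}{p_2},\qquad \psi=\frac{p_1q_2}{p_2q_1},
\]
and their logarithms $\Theta=\log\theta$ (LRR) and $\Psi=\log\psi$ (LOR). Let $\zeta$ be any of these. The \emph{error} $\err(\hat\zeta)$ of an estimator will mean $\E[(\hat\zeta/\zeta-1)^2]$ for RR and OR, and $\E[(\hat\zeta-\zeta)^2]$ for LRR and LOR.

Three features are desirable in an estimation procedure. The first is \emph{guaranteed accuracy}: the error should not exceed a target $A$, whatever $p_1$ and $p_2$ are.

The second is a \emph{prescribed sample size ratio}. In \emph{group sampling} the data consist of $G$ groups, each with $l_i$ samples from population $i$. In \emph{element sampling} only the ratio $\lambda$ of the average sample sizes is prescribed. For fixed $G$ the Cram\'er--Rao bound on the error is $V/G$, with
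\begin{equation}
\label{eq:V}
V=\sum_{i=1}^2\frac{q_i}{l_ip_i}\quad\text{(RR, LRR)},\qquad
V=\sum_{i=1}^2\frac1{l_ip_iq_i}\quad\text{(OR, LOR)}.
\end{equation}
Thus $V/A$ is the reference number of groups, and the \emph{efficiency} of a procedure is $\eta=V/(\E[G]\err(\hat\zeta))$.

The third is a \emph{small number of stages}. A stage is a batch of observations whose size is decided before any of its outcomes is known. When outcomes take time to obtain, as in a clinical trial, each additional stage delays the study.

\citet{Mendo25} gave unbiased estimators with the first two features, the ratio being approximate for element sampling. The efficiency bound proved there, for element sampling, is $1-O(\sqrt A)$ for OR and LOR. For RR and LRR it has a further factor that depends on $p_1,p_2$ and is less than $1$. The two sampling phases of that method use inverse binomial sampling (IBS), which stops at a prescribed success. The data are therefore monitored throughout, and the number of stages in the present sense is not controlled.

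This paper obtains all three features, and determines how many stages they require.
\begin{enumerate}
\item Unbiased estimators of the four parameters are given, with guaranteed accuracy and an exact sample size ratio (Theorem~\ref{th:main}). For $A\le1/100$ their efficiency with element sampling exceeds $1/(1+66A)$ for all $p_1$, $p_2$ and $\lambda$, and a similar bound holds for group sampling. For any fixed $p_1,p_2$ this takes at most $3+o(1)$ stages on average (Corollary~\ref{cor:eff}). A loss of order $\sqrt A$, as in \citet{Mendo25}, needs only $2+o(1)$ stages.
\item The rarest attribute that can be handled in $k$ stages is identified up to a constant factor (Theorem~\ref{th:threshold}). With a relative excess $O(A^\beta)$ over $V/A$, the threshold for the success probabilities is
\begin{equation}
\label{eq:xk}
x_k(A)=A^{1-\beta}\bigl(A\log(1/A)\bigr)^{k-2}.
\end{equation}
The proposed estimators reach it, and no group sampling procedure, even a biased one, goes beyond it. In particular, for probabilities down to $A^\gamma$, $\gamma>0$, the minimum number of stages is $2$ if $\gamma+\beta\le1$, and $\lfloor\gamma+\beta\rfloor+2$ otherwise.
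\end{enumerate}

The closest later work is \citet{Mendo26}, which treats $l_1=l_2=1$ by applying IBS to the output of a Bernoulli factory. Its efficiency bounds are $1-O(A)$, with small constants, in the limit $p_1,p_2\to0$. For fixed $p_1,p_2$ they do not in general tend to $1$, and the method is fully sequential. Sequential and two-stage confidence intervals for the odds ratio are studied asymptotically by \citet{Siegmund82} and \citet{Bandyopadhyay17}. Estimation in few stages goes back to \citet{Stein45}. For a normal mean, \citet{Hall81} showed that three stages give second-order efficiency, and \citet{Mukhopadhyay97} that two are enough if the variance has a known positive lower bound. \citet{Chen08} designs multistage schemes with guaranteed coverage. Stage counts have been analyzed for tests by \citet{Bartroff07} and for bandit problems by \citet{Tuynman25}. These works do not give unbiased few-stage estimators of the present parameters, nor the threshold \eqref{eq:xk}.

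Several known ideas are used. The data are split into three parts, each tuned by the next one so that the resulting estimators are uncorrelated. This adapts to sample sizes the cyclic scheme of \citet{Avramidis93} for control variates; sample splitting at the design stage also appears in \citet{Li23}. The estimators applied to each part are Rao--Blackwell versions of IBS estimators \citep{DeGroot59,Mendo24}. The lower bound starts from a variant of the van Trees inequality \citep{Gill95}, and limits the growth of the stages by a change of measure, as is usual in lower bounds for batched procedures.

Some notation and elementary facts are needed. Logarithms are natural, $H_n=\sum_{j=1}^n1/j$, $H_0=0$, and $y_+=\max\{y,0\}$. In a Bernoulli sequence with parameter $p$, let $S_n$ count the successes in the first $n$ samples and let $\tau$ be the position of the $r$-th success, $r\ge3$. Then $\E[\tau]=r/p$, $\Var[\tau]\le r/p^2$ and, for $\kappa\in\{0,1\}$,
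\begin{align}
\label{eq:bin}
\E\left[\frac1{S_n+1}\right]&\le\frac1{(n+1)p},&
\E\left[\frac1{(S_n+1)(S_n+2)}\right]&\le\frac1{(n+1)^2p^2},\\
\label{eq:nb}
\E\left[\frac{1/p-\kappa}{\tau-\kappa(r-2)}\right]&\le\frac1{r-1},&
\E\left[\left(\frac{1/p-\kappa}{\tau-\kappa(r-2)}\right)^{2}\right]&\le\frac1{(r-1)(r-2)}.
\end{align}
These follow by absorbing the denominator into the binomial coefficient of the probability function. In \eqref{eq:nb} the two denominators are first decreased to $\tau-1$ and $(\tau-1)(\tau-2)$ if $\kappa=0$, and to $\tau-r+1$ and $(\tau-r+1)(\tau-r+2)$ if $\kappa=1$. For real $u$ the sequence $\exp(uS_n-(\e^u-1)np)$ is a positive supermartingale, so Ville's maximal inequality gives
\begin{equation}
\label{eq:ville}
\Pr\left[uS_n-(\e^u-1)np\ge y\text{ for some }n\right]\le\e^{-y}.
\end{equation}

Section~\ref{sec:RR} develops the method for RR, in a notation that also covers the other parameters. Sections~\ref{sec:LRR}--\ref{sec:LOR} supply what is specific to LRR, OR and LOR. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:concl} concludes.

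\section{Estimation of relative risk}
\label{sec:RR}

\subsection{Estimation procedure}
\label{sec:proc}

The data are arranged in three independent \emph{streams}, indexed by $a$ modulo $3$. Each stream is an infinite sequence of samples from each population, of which only an initial part will be observed. To cover element sampling later, $l_1,l_2\ge1$ may be any real numbers, and the \emph{first $t$ groups} of a stream are its first $n_i=\lceil l_it\rceil$ samples from population $i$, for $i=1,2$.

A \emph{cell} is a population together with an outcome. For RR there are two cells, ``success in population $1$'' and ``success in population $2$''. Let $\pi_c$ be the probability of cell $c$, and $l_c$ the value of $l_i$ for its population. Define
\begin{equation}
\label{eq:W}
W_c=\frac1{l_c\pi_c},\qquad W=\sum_cW_c,\qquad w=\frac1{l_1}+\frac1{l_2},\qquad \nu=\frac Ww\ge1.
\end{equation}
For RR, $V=W-w$. The quantity $\nu$ measures how rare the cells are.

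\subsubsection{Base estimator}

For one Bernoulli sequence with parameter $p=1-q$, whose first success is at position $\tau_1$, let
\begin{equation}
\label{eq:DL}
(D_n,\Lambda_n)=
\begin{cases}
\left(\dfrac{n+1}{S_n+1},\ H_{S_n}-H_n\right)&\text{if }S_n\ge1,\\[2mm]
(\tau_1,\ -H_{\tau_1-1})&\text{if }S_n=0.
\end{cases}
\end{equation}
Let $D'_n,\Lambda'_n$ be the same statistics with successes and failures interchanged. The next lemma is proved in Appendix~\ref{app:var}.

\begin{lemma}
\label{lem:base}
For $n\ge1$, $\E[D_n]=1/p$, $\E[\Lambda_n]=\log p$, and
\begin{align}
\label{eq:varD}
p^2\Var[D_n]&\le\frac q{np}\min\left\{3,\,1+\frac8{np}\right\},\\
\label{eq:varL}
\Var[\Lambda_n]&\le\frac q{np}\left(1+\frac3{2np}\right),\\
\label{eq:varLL}
\Var[\Lambda_n-\Lambda'_n]&\le\frac1{npq}\left(1+\frac3{2npq}\right).
\end{align}
\end{lemma}

A first subscript will indicate the population. Given a stream and an integer $t\ge1$, the \emph{base estimator} of RR is
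\begin{equation}
\label{eq:baseRR}
\hat\theta(t)=\frac{S_{1,n_1}}{n_1}\,D_{2,n_2},\qquad n_i=\lceil l_it\rceil.
\end{equation}
Its factors are independent. Their relative variances $v_1,v_2$ therefore give an error $v_1+v_2+v_1v_2$. With $y_i=q_i/(l_ip_it)\le W/t$, \eqref{eq:varD} bounds this by
\[
y_1+y_2(1+8W/t)+3y_1y_2\le(y_1+y_2)(1+8W/t).
\]
Hence the base estimator, written generically as $\hat\zeta(t)$, satisfies
\begin{equation}
\label{eq:base}
\E[\hat\zeta(t)]=\zeta,\qquad \err(\hat\zeta(t))\le\frac Vt\left(1+\frac{8W}t\right).
\end{equation}
It can be computed from any initial part of the stream that has at least $t$ groups and contains every cell. Nothing else about it will be used.

\subsubsection{Sampling stages}

The design parameters are $\kappa\in\{0,1\}$, $\delta\in(0,1]$ and an integer $r$. Set
\begin{equation}
\label{eq:param}
m=\frac1{3A}+9,\qquad b=\frac{\delta m}2,\qquad h=2\log b,\qquad U=W-\kappa w,
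\end{equation}
and assume that $10\le r\le b/2$. The procedure aims at $mU$ groups per stream; note that $V\le U\le W$. The parameter $\delta$ limits the share of the data taken before the last stage, and $r$ governs how precisely $U$ is estimated.

In the \emph{pilot stages} the three streams are extended to common lengths $t_1<t_2<\cdots$. Let $K(t)$ be the smallest number of occurrences of a cell in the first $t$ groups of a stream, the minimum being over all cells and streams. The lengths are
\begin{equation}
\label{eq:sched}
t_1=\lceil bw\rceil,\qquad t_{j+1}=\left\lceil\frac{b\,t_j}{K(t_j)+h}\right\rceil,
\end{equation}
and the pilot ends at the first index $J$ with $K(t_J)\ge r$. Since $b\ge20$, one has $5\le h\le0.3b$. Thus $t_{j+1}\ge5t_j/4$ for $j<J$, and $J$ is finite with probability $1$.

At that point the position $\tau_{a,c}$ of the $r$-th occurrence of cell $c$, among the samples of its population in stream $a$, is known for all $a$ and $c$. Put
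\begin{equation}
\label{eq:T}
\hat U_a=\sum_c\frac{\tau_{a,c}-\kappa(r-2)}{(r-1)l_c},\qquad
T_a=\bigl\lceil m\hat U_{a+1}+8\kappa w\bigr\rceil.
\end{equation}
The \emph{final stage} extends stream $a$ to $\max\{t_J,T_a\}$ groups. With $\hat\zeta_a(\cdot)$ the base estimator of stream $a$, the output is
\begin{equation}
\label{eq:est}
\hat\zeta=\frac13\sum_{a=1}^3\hat\zeta_a(T_a).
\end{equation}
Each base estimator reads its stream from the beginning, so the pilot data are reused. The total number of groups is $G=\sum_a\max\{t_J,T_a\}$, and the number of stages is $L\le J+1$.

\begin{theorem}
\label{th:main}
For all $p_1,p_2\in(0,1)$ the following hold.
\begin{enumerate}
\item[(a)] $\E[\hat\zeta]=\zeta$ and $\err(\hat\zeta)<AV/U\le A$.
\item[(b)] The average number of groups satisfies
\begin{equation}
\label{eq:EG}
\E[G]\le\frac{\max\{U,\delta W\}}A+\left(29+24\kappa+\frac{(19/3+3\kappa)\,m}{\delta(r-1)}\right)W+3.
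\end{equation}
\item[(c)] If the integer $k\ge2$ is such that
\begin{equation}
\label{eq:kcond}
\nu\le\frac b{10r}\left(\frac b{2h}\right)^{k-2},
\end{equation}
then $\E[L]\le k+Cr^{-1/2}\log(2\nu)$, with $C$ an absolute constant. If also $b\ge400$, then $\Pr[L>k]\le\e/b+12\e^{-r/40}$.
\end{enumerate}
\end{theorem}

The three parts are proved in Sections~\ref{sec:acc}--\ref{sec:stages}. The proofs allow for up to four cells.

\subsection{Unbiasedness and accuracy}
\label{sec:acc}

As a function of the infinite streams, $\hat\zeta_a(T_a)$ depends on streams $a$ and $a+1$ only; the schedule \eqref{eq:sched} has no effect on its value. Moreover, $T_a$ is independent of stream $a$. Thus \eqref{eq:base} holds with $t=T_a$ conditionally on streams $a+1$ and $a+2$.

Write $X=m\hat U_{a+1}>0$. As $W=U+\kappa w$ and $T_a\ge X+8\kappa w$,
\[
\frac1{T_a}\left(1+\frac{8W}{T_a}\right)\le\frac1{T_a-8\kappa w}+\frac{8U}{T_a^2}\le\frac1X+\frac{8U}{X^2}.
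\]
Now $U=\sum_c(1/\pi_c-\kappa)/l_c$. Hence $\hat U_a/U$ is a convex combination, with deterministic weights, of the variables
\[
\frac{\tau_{a,c}-\kappa(r-2)}{(r-1)(1/\pi_c-\kappa)}.
\]
By \eqref{eq:nb} and the convexity of $1/y$ and $1/y^2$, it follows that $\E[U/\hat U_a]\le1$ and $\E[(U/\hat U_a)^2]\le(r-1)/(r-2)\le9/8$. Therefore each $\hat\zeta_a(T_a)$ is square integrable and unbiased, and
\[
\err(\hat\zeta_a(T_a))\le\frac VU\left(\frac1m+\frac9{m^2}\right)<\frac V{U(m-9)}=\frac{3AV}U.
\]

Given streams $a+1$ and $a+2$, the variable $\hat\zeta_{a+1}(T_{a+1})$ is determined, whereas $\hat\zeta_a(T_a)$ has mean $\zeta$. These two variables are thus uncorrelated. With three streams every pair of indices has the form $\{a,a+1\}$, so the average \eqref{eq:est} divides the error by $3$. This proves part (a).

\subsection{Average number of groups}
\label{sec:groups}

The first step is to show that the pilot seldom takes too much data. Let $K_{a,c}(t)$ be the count of cell $c$ in the first $t$ groups of stream $a$, and put
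\[
Z_{a,c}=\sup_{t\ge1}\frac t{K_{a,c}(t)+h},\qquad Z=\max_{a,c}Z_{a,c}.
\]
By \eqref{eq:sched}, $t_J\le1+b\max\{W,Z\}$. Let $u>0$. If $t/W_c>(1+u)(K_{a,c}(t)+h)$, the inequality $1-\e^{-u}\ge u/(1+u)$ gives
\[
-uK_{a,c}(t)+(1-\e^{-u})\lceil l_ct\rceil\pi_c>uh.
\]
Hence $\Pr[Z_{a,c}>(1+u)W_c]\le\e^{-uh}$, by \eqref{eq:ville} with $-u$ in place of $u$. Integration over $u>1/2$, with $\e^{-h/2}=1/b$, yields
\begin{equation}
\label{eq:over}
b\,\E[(Z-3W/2)_+]\le b\sum_{a,c}\E[(Z_{a,c}-3W_c/2)_+]\le\frac{3W}h\le\frac{2W}3.
\end{equation}

Let $\bar U=\max\{U,\delta W\}$. Since $3bW/2\le3m\bar U/4$,
\begin{equation}
\label{eq:len}
\max\{t_J,T_a\}\le1+8\kappa w+b(Z-3W/2)_++m\max\{3\bar U/4,\hat U_{a+1}\}.
\end{equation}
From \eqref{eq:T}, $\hat U_{a+1}=U+(W+\kappa w)/(r-1)+\Delta$, where $\E[\Delta]=0$. Minkowski's inequality gives $\E[\Delta^2]\le rW^2/(r-1)^2$. In addition $\max\{-\bar U/4,\Delta\}\le\Delta+\Delta^2/\bar U$, because $(\Delta+\bar U/2)^2\ge0$. Consequently
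\[
\E\left[\max\{3\bar U/4,\hat U_{a+1}\}\right]
\le\bar U+\frac{W+\kappa w}{r-1}+\frac{rW}{\delta(r-1)^2}
\le\bar U+\frac{(19/9+\kappa)W}{\delta(r-1)}.
\]
Insert this and \eqref{eq:over} into \eqref{eq:len} and add over the streams. As $3m\bar U\le\bar U/A+27W$ and $w\le W$, the result is \eqref{eq:EG}.

\subsection{Average number of stages}
\label{sec:stages}

If $J\ge2$ then $(5/4)^{J-2}bw\le t_{J-1}<\sum_{a,c}\tau_{a,c}/l_c$, and the last sum has mean $3rW$. Thus $\E[(5/4)^{J-2}]\le1+3\nu/2$. By Markov's inequality $J$ has a geometric tail, and
\begin{equation}
\label{eq:J2}
\E[J^2]^{1/2}\le C'\log(2\nu)
\end{equation}
for an absolute constant $C'$. This proves part (c) when $b<400$, since then $r<200$.

Assume $b\ge400$, so that $2h\le b/14$. Let $c^*$ be a cell with the largest $W_c$, denoted by $W^*$. Let $S_n^*$ be its count in the first $n$ samples of its population in stream $1$. Consider the event
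\[
\mathcal G=\bigl\{S_n^*\le1.3\,n\pi_{c^*}+h-2\text{ for all }n\bigr\}\cap\bigl\{K(\lceil5rW^*/4\rceil)\ge r\bigr\}.
\]
By \eqref{eq:ville} with $u=1/2$, and because $\e^{1/2}-1<0.65$, the first condition fails with probability at most $\e^{1-h/2}=\e/b$. The second involves at most $12$ binomial counts, each with mean at least $5r/4$. Chernoff's bound shows that it fails with probability at most $12\e^{-r/40}$.

On $\mathcal G$, $K(t)+h\le1.3\,t/W^*+2h$ for all $t$. By \eqref{eq:sched}, the numbers $y_j=W^*/t_j$ then satisfy $y_1\le\nu/b$ and $y_{j+1}\le(1.3+2hy_j)/b$ for $j<J$. If the pilot reaches stage $k-1$, this recursion and \eqref{eq:kcond} give
\[
y_{k-1}\le\frac{1.3}{b-2h}+\frac\nu b\left(\frac{2h}b\right)^{k-2}\le\frac{0.7}r+\frac{0.1}r.
\]
So $t_{k-1}\ge5rW^*/4$, and the pilot ends there. Hence $L\le k$ on $\mathcal G$, which gives the bound on $\Pr[L>k]$. The probability that $\mathcal G$ fails is at most an absolute constant times $1/r$. The bound on $\E[L]$ now follows from \eqref{eq:J2} and the Cauchy--Schwarz inequality. The proof of Theorem~\ref{th:main} is complete.

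\subsection{Estimation efficiency}
\label{sec:eff}

\subsubsection{Group sampling}

For integer $l_1,l_2$ the sample sizes are exactly $l_1G$ and $l_2G$. Let $A\le1/100$ and choose
\begin{equation}
\label{eq:default}
\kappa=0,\qquad\delta=1,\qquad r=\lfloor m/4\rfloor.
\end{equation}
Then $r\ge10$ and $m/(r-1)<44/9$, so Theorem~\ref{th:main} gives
\begin{equation}
\label{eq:default2}
\err(\hat\zeta)<\frac{AV}W,\qquad\E[G]\le\left(\frac1A+60\right)W+3.
\end{equation}

\subsubsection{Element sampling}

Given any real $\lambda>0$, take $l_1/l_2=\lambda$ with $\min\{l_1,l_2\}=1$, so that $W>1$. The procedure needs fewer than $l_iG+3\le l_i(G+3)$ samples from population $i$, and $G$ is known before the final stage. Enlarge that stage so that the total from population $i$ is $l_i(G+3)$, rounded up or down at random without changing its mean. The average sample sizes are then $l_i(\E[G]+3)$, whose ratio is exactly $\lambda$. The efficiency is computed with $\E[G]+3$ in place of $\E[G]$.

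Under \eqref{eq:default} and for $k=3$, the right-hand side of \eqref{eq:kcond} is at least $b/(20\log b)$. Together with \eqref{eq:default2}, this proves the following.

\begin{corollary}
\label{cor:eff}
For $A\le1/100$, the choice \eqref{eq:default} and all $p_1,p_2\in(0,1)$,
\[
\eta>\frac1{1+(60+3/W)A}\quad\text{(group sampling)},\qquad
\eta>\frac1{1+66A}\quad\text{(element sampling)}.
\]
As $A\to0$, $\E[L]\le3+o(1)$ uniformly over $\nu\le b/(20\log b)$, and in particular for any fixed $p_1,p_2$.
\end{corollary}

For example, let $l_1=l_2=1$, $p_1=p_2=0.01$ and $A=10^{-4}$, for which about two million pairs are needed. The efficiency exceeds $0.994$, and by Theorem~\ref{th:main}(c) at most four stages are used with probability above $0.998$.

Other choices of the parameters are useful. Replacing $r$ in \eqref{eq:default} by $\lfloor A^{-1/2}\rfloor$ gives efficiency $1-O(\sqrt A)$, with $\E[L]\le2+o(1)$ for fixed $p_1,p_2$. Taking $\kappa=1$ lowers the leading term of \eqref{eq:EG} from $W/A$, which is also that of \citet{Mendo25}, to $V/A$ whenever $p_1,p_2\le1-\delta$. Some restriction of this kind is unavoidable, because $V\to0$ as $p_1,p_2\to1$.

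\section{Estimation of log relative risk}
\label{sec:LRR}

The cells are those of RR, and the base estimator is
\begin{equation}
\label{eq:baseLRR}
\hat\Theta(t)=\Lambda_{1,n_1}-\Lambda_{2,n_2}.
\end{equation}
It is unbiased and its terms are independent, so \eqref{eq:varL} implies \eqref{eq:base}. Beyond the first $t$ groups it only needs the first success of each population. Theorem~\ref{th:main} and Corollary~\ref{cor:eff} therefore hold for LRR.

\section{Estimation of odds ratio}
\label{sec:OR}

For OR there are four cells, namely success and failure in each population. Since $1/p_i+1/q_i=1/(p_iq_i)$, now $V=W$, and \emph{only $\kappa=0$ is used}. The base estimator is
\begin{equation}
\label{eq:baseOR}
\hat\psi(t)=(D'_{1,n_1}-1)(D_{2,n_2}-1).
\end{equation}
Its factors are independent, with means $p_1/q_1$ and $q_2/p_2$. Let $y_i=1/(l_ip_iq_it)$. By \eqref{eq:varD}, the relative variance of factor $i$ is at most $y_i\min\{3,1+8y_i\}$. Thus
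\[
\err(\hat\psi(t))\le y_1+y_2+8y_1^2+8y_2^2+9y_1y_2\le(y_1+y_2)\bigl(1+8(y_1+y_2)\bigr),
\]
which is \eqref{eq:base}. The estimator is determined once $t$ groups and all cells have been seen, so Theorem~\ref{th:main} and Corollary~\ref{cor:eff} hold for OR. The estimates of RR and OR are never negative.

\section{Estimation of log odds ratio}
\label{sec:LOR}

With the four cells of OR and $\kappa=0$, take
\begin{equation}
\label{eq:baseLOR}
\hat\Psi(t)=(\Lambda_{1,n_1}-\Lambda'_{1,n_1})-(\Lambda_{2,n_2}-\Lambda'_{2,n_2}).
\end{equation}
This too is determined once $t$ groups and all cells have been seen. It is unbiased, and adding the bounds \eqref{eq:varLL} for the two populations gives \eqref{eq:base}. Theorem~\ref{th:main} and Corollary~\ref{cor:eff} follow for LOR.

\section{Minimum number of stages}
\label{sec:lower}

This section applies to each of the four parameters, with group sampling. The integers $l_1,l_2$ are fixed, and $C$ denotes constants that depend only on them.

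A general \emph{procedure} has a random seed, independent of the data. Using the seed and the groups seen so far, it repeatedly either requests a further batch of groups or stops and outputs an estimate. Let $G_j$ be the number of groups after $j$ stages, with $G_0=0$ and $G_j=G$ for $j\ge L$. Then $G_{j+1}$ is determined by the seed and the first $G_j$ groups. For $\varepsilon\ge0$, let $\mathcal P(A,\varepsilon)$ be the class of procedures, not necessarily unbiased, such that
\begin{equation}
\label{eq:class}
\err(\hat\zeta)\le A\quad\text{and}\quad\E[G]\le(1+\varepsilon)\frac VA\qquad\text{for all }p_1,p_2\in(0,1/2].
\end{equation}

An excess $\varepsilon$ of smaller order than $A$ is impossible with any number of stages. This follows from a limiting Bayes argument of a classical type \citep{Dvoretzky53}, given in Appendix~\ref{app:loss}.

\begin{proposition}
\label{prop:loss}
If $A\le1/2000$ and $\varepsilon<A/4$, then $\mathcal P(A,\varepsilon)$ is empty.
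\end{proposition}

For $\varepsilon$ of order $A^\beta$, only $\beta\le1$ has therefore to be considered. The number of stages is then characterized as follows.

\begin{theorem}
\label{th:threshold}
Fix $\beta\in(0,1]$, an integer $k\ge2$ and a function $x=x(A)\in(0,1/2]$. Let $x_k$ be given by \eqref{eq:xk}, and let $A\to0$.
\begin{enumerate}
\item[(a)] If $x_k=O(x)$, the unbiased estimators of Sections~\ref{sec:RR}--\ref{sec:LOR}, with suitable parameters, belong to $\mathcal P(A,O(A^\beta))$ and satisfy
\[
\limsup_{A\to0}\ \sup_{p_1,p_2\in[x,1/2]}\E[L]\le k.
\]
\item[(b)] Otherwise, every family of procedures in $\mathcal P(A,O(A^\beta))$ satisfies
\[
\limsup_{A\to0}\ \sup_{p_1,p_2\in[x,1/2]}\E[L]\ge k+1.
\]
\end{enumerate}
\end{theorem}

Part (b) rests on three facts. The total $G$ must be close to $V/A$ (Section~\ref{sec:conc}). This limits the growth of the stages (Section~\ref{sec:growth}). The data available before stage $k$ are then too few to predict $V/A$ with the required precision (Section~\ref{sec:bound}).

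\subsection{Concentration of the number of groups}
\label{sec:conc}

Until the proof of Theorem~\ref{th:threshold}, fix a procedure in $\mathcal P(A,\varepsilon)$ with $A\le\varepsilon\le1/2$. Let $\xi_i=\log(p_i/q_i)$ and $\partial_i=\partial/\partial\xi_i$. For $x\in(0,1/2]$, consider the prior under which $\xi_i=\log x-\omega_i$, where $\omega_1,\omega_2$ are independent with density $\rho(\omega)=630\,\omega^4(1-\omega)^4$ on $[0,1]$. Let $\Px{x}$ and $\E_x$ refer to the joint distribution of parameters, seed and data.

By \eqref{eq:V}, $V$ equals $\sum_i\e^{-\xi_i}/l_i$ or $\sum_i(\e^{-\xi_i}+2+\e^{\xi_i})/l_i$. On the support of the prior, therefore,
\begin{equation}
\label{eq:supp}
\frac x4\le p_i\le x,\qquad\frac wx\le V\le\frac8x,\qquad\frac3{32\,l_i}\le-\partial_i\log V\le1.
\end{equation}

\begin{lemma}
\label{lem:conc}
For $x\in(0,1/2]$ and $d\in(0,1]$, $\ \Px{x}[\,|AG/V-1|>d\,]\le C\varepsilon/d^2$.
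\end{lemma}

\begin{proof}
Given the seed and all the observed data, $\xi_1$ and $\xi_2$ are independent, with densities
\[
f_i(\xi_i)\propto\rho(\log x-\xi_i)\,\e^{S^{(i)}\xi_i}(1+\e^{\xi_i})^{-l_iG},
\]
where $S^{(i)}$ counts the successes from population $i$. Thus $(\log f_i)''=(\log\rho)''(\omega_i)-GI_i$, with $I_i=l_ip_iq_i$. Let $g=\Theta$ for RR and LRR, and $g=\Psi$ for OR and LOR, so that $V=\sum_i(\partial_ig)^2/I_i$. Define
\[
\bar G=\max\left\{G,\frac w{3Ax}\right\},\qquad u_i=\frac{\partial_ig}{I_i\bar G},\qquad
v=\sum_iu_i\,\partial_ig=\frac V{\bar G},\qquad Q=\sum_i\frac{(u_if_i)'}{f_i}.
\]
For fixed data, $u_i$ is a function of $\xi_i$ alone, namely $\pm1/(l_ip_i\bar G)$ or $\pm1/(l_ip_iq_i\bar G)$. By \eqref{eq:supp}, $u_i$, $v$ and their first derivatives are at most $CA$ in absolute value.

The functions $f_i$ and $f_i'$ vanish at the ends of the support. Integration by parts shows that, conditionally on the seed and data, $\E[Q\varphi]=-\E[\sum_iu_i\partial_i\varphi]$ for smooth $\varphi(\xi_1,\xi_2)$, and that
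\[
\int\frac{((u_if_i)')^2}{f_i}=\int\left((u_i')^2-u_i^2(\log f_i)''\right)f_i.
\]
The two terms of $Q$ are conditionally independent and centered, and $\int|(\log\rho)''|\rho<\infty$. Since $\sum_iI_iu_i^2=V/\bar G^2$,
\[
\E_x[Q^2]\le\E_x[GV/\bar G^2]+CA^2\le\E_x[v]+CA^2.
\]

Set $\chi=\hat\zeta-g$ and $\iota=0$ for LRR and LOR, and $\chi=\hat\zeta\e^{-g}-1$ and $\iota=1$ for RR and OR. Then $\E_x[\chi^2]\le A$ and $\sum_iu_i\partial_i\chi=-(1+\iota\chi)v$. The choices $\varphi=\chi$ and $\varphi=v$ give $\E_x[\chi(Q-\iota v)]=\E_x[v]$ and $|\E_x[Qv]|\le CA^2$. Hence
\[
0\le\E_x[(\chi-Q+\iota v)^2]\le A-\E_x[v]+CA^2.
\]
Let $Y=AG/V$. By \eqref{eq:supp}, $v/A\ge1/\max\{Y,1/3\}$, and by \eqref{eq:class}, $\E_x[Y]\le1+\varepsilon$. Thus
\[
\E_x\left[Y+\frac1{\max\{Y,1/3\}}-2\right]\le\varepsilon+CA\le C\varepsilon.
\]
The expression in brackets is at least $1$ if $Y<1/3$, and equals $(Y-1)^2/Y$ otherwise. It is therefore at least $\min\{1,(Y-1)^2\}/2$, and Markov's inequality concludes the proof.
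\end{proof}

\subsection{Growth of the stages}
\label{sec:growth}

Define
\begin{equation}
\label{eq:sj}
z=\frac{\log(1/\varepsilon)}{2(l_1+l_2)},\qquad s_0=0,\qquad s_j=\frac{32}A\left(\frac{44}{zA}\right)^{j-1}\quad(j\ge1).
\end{equation}

\begin{lemma}
\label{lem:growth}
For $x\in(0,1/2]$ and $j\ge0$, $\ \Px{x}[G_j>s_j]\le Cj\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:conc} with $d=1$ and \eqref{eq:supp} give
\begin{equation}
\label{eq:tail}
\Px{y}[G>16/(Ay)]\le C\varepsilon\qquad\text{for all }y\in(0,1/2].
\end{equation}
The distribution of $G_1$ does not depend on the parameters, so $y=1/2$ settles the case $j=1$. It suffices now to show that, for each $j\ge1$, the event $\mathcal E=\{G_j\le s_j,\ G_{j+1}>s_{j+1}\}$ has $\Px{x}[\mathcal E]\le C\sqrt\varepsilon$.

Let $y=z/s_j$. Since $z\le1/(4A)$, one has $s_j\ge32/A$ and $y\le1/2$. On $\mathcal E$, $G>44/(Ay)$. If $y\le\e x$ this implies $G>16/(Ax)$, and \eqref{eq:tail} applies directly.

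If $y>\e x$, take any $(p_1,p_2)$ and $(p_1',p_2')$ in the supports of the priors at $x$ and $y$ respectively. Then $p_i\le p_i'$ and $1/(1-p_i')\le1+y$. On the first $\lfloor s_j\rfloor$ groups, the likelihood ratio of $(p_1,p_2)$ to $(p_1',p_2')$ is therefore at most
\[
(1+y)^{(l_1+l_2)s_j}\le\e^{(l_1+l_2)z}=\varepsilon^{-1/2}.
\]
These groups and the seed determine $\mathcal E$. Averaging over both priors and using \eqref{eq:tail} gives $\Px{x}[\mathcal E]\le\varepsilon^{-1/2}\Px{y}[\mathcal E]\le C\sqrt\varepsilon$.
\end{proof}

For $\varepsilon$ of order $A^\beta$, the growth factor in \eqref{eq:sj} has the same order as the largest factor $b/h$ in \eqref{eq:sched}.

\subsection{Lower bound and threshold}
\label{sec:bound}

\begin{theorem}
\label{th:lower}
Let $A\le\varepsilon\le1/2$. For every procedure in $\mathcal P(A,\varepsilon)$, every $x\in(0,1/2]$ and every $k\ge1$,
\[
\Px{x}[L\le k]\le Ck\sqrt\varepsilon+C\bigl(\varepsilon(1+xs_{k-1})\bigr)^{1/3}.
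\]
\end{theorem}

\begin{proof}
Let $s=s_{k-1}$ and $n=\lfloor s\rfloor$. Let $\Gamma$ equal $G_k$ if $G_{k-1}\le s$, and $0$ otherwise. Then $\Gamma$ is a function of the seed and the first $n$ groups of the infinite data sequence.

Condition on these and on $\xi_2$, and let $f$ be the conditional density of $\xi_1$. It vanishes at the ends of its support, so $\sup f\le\int|f'/f|\,f$. Here
\[
f'/f=-(\rho'/\rho)(\omega_1)+S-l_1np_1,
\]
where $S$ counts the successes from population $1$ in those $n$ groups. Since $p_1\le x$, it follows that $\E_x[\sup f]\le C+\sqrt{l_1nx}$.

For $0<d\le1/2$, \eqref{eq:supp} shows that the values of $\xi_1$ with $|A\Gamma/V-1|\le d$ lie in an interval of length at most $Cd$. Hence
\[
\Px{x}[\,|A\Gamma/V-1|\le d\,]\le Cd\sqrt{1+xs}.
\]
If $L\le k$ and $G_{k-1}\le s$, then $G=\Gamma$. Lemmas~\ref{lem:conc} and \ref{lem:growth} therefore give
\[
\Px{x}[L\le k]\le Ck\sqrt\varepsilon+Cd\sqrt{1+xs}+C\varepsilon/d^2.
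\]
The result follows on taking $d=\varepsilon^{1/3}(1+xs)^{-1/6}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(a) Take $(\kappa,\delta)=(1,1/2)$ for RR and LRR, and $(\kappa,\delta)=(0,1)$ for OR and LOR. Let $r=\lfloor c_0A^{-\beta}\rfloor$ for a constant $c_0\in(0,1/24]$. For small $A$ one has $1/(12A)\le b\le1/A$ and $10\le r\le b/2$.

For $p_1,p_2\le1/2$, $\max\{U,\delta W\}=V$, $W\le2V$ and $V\ge w$. Parts (a) and (b) of Theorem~\ref{th:main} then give \eqref{eq:class} with $\varepsilon=C(A+1/r)=O(A^\beta)$.

If also $p_1,p_2\ge x$, then $\nu\le2/x$. The right-hand side of \eqref{eq:kcond} is at least $1/(120\,c_0\,48^{k-2}x_k)$. As $x_k=O(x)$, \eqref{eq:kcond} holds for a small enough $c_0$. Thus, uniformly over these $p_1,p_2$,
\[
\E[L]\le k+O\bigl(A^{\beta/2}\log(1/A)\bigr).
\]

(b) There is a sequence $A\to0$ along which $x/x_k\to0$, and hence $x\to0$. The procedures belong to $\mathcal P(A,\varepsilon)$ with $\varepsilon=C_0A^\beta$ for some constant $C_0\ge1$. Apply Theorem~\ref{th:lower} at $4x$; by \eqref{eq:supp}, that prior is supported in $[x,1/2]^2$. From \eqref{eq:sj}, $\varepsilon xs_{k-1}=O(x/x_k)\to0$. So $\Px{4x}[L\le k]\to0$, and $\E_{4x}[L]\ge k+1-o(1)$ along the sequence.
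\end{proof}

Finally, let $x=A^\gamma$ with $\gamma>0$. The condition $x_k=O(x)$ means $\gamma+\beta\le1$ for $k=2$, and $\gamma+\beta<k-1$ for $k\ge3$. A single stage is excluded by Theorem~\ref{th:lower} with $k=1$. This gives the minimum numbers of stages stated in Section~\ref{sec:intro}.

\section{Conclusions}
\label{sec:concl}

Unbiased estimation of RR, OR and their logarithms with guaranteed accuracy does not require continuous monitoring. For fixed $p_1,p_2$ and small $A$, three stages give an exact sample size ratio and an efficiency $1-O(A)$, with a constant that is independent of $p_1,p_2$. Each further stage extends the range of success probabilities by a factor of order $1/(A\log(1/A))$, and no group sampling procedure with the same order of excess sample size can extend it faster.

The constants have not been optimized. The bounds in Corollary~\ref{cor:eff} have a better order than those of \citet{Mendo25}, but for rare attributes they are numerically better only when $A$ is of the order of $10^{-4}$ or less. For rare attributes sampled in pairs, the fully sequential method of \citet{Mendo26} has smaller constants. The lower bounds are averages over a range of parameters of fixed relative width, and they assume that every stage respects the sample size ratio. The best constant in the $O(A)$ loss for a given number of stages remains open.

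\appendix

\section{Summary of the procedure and its properties}
\label{app:algo}

\noindent\textbf{Input}: target $A$; group sizes $l_1,l_2$ or ratio $\lambda$; parameters $\kappa,\delta,r$, for instance \eqref{eq:default}. A target above $1/100$ may be replaced by $1/100$.

\medskip\noindent\textbf{Procedure}:
\begin{enumerate}
\item Compute $m,b,h$ from \eqref{eq:param}. Use two cells for RR and LRR, and four for OR and LOR.
\item (\emph{Pilot stages}) Extend three streams according to \eqref{eq:sched} until each contains every cell at least $r$ times.
\item (\emph{Final stage}) Compute $T_1,T_2,T_3$ from \eqref{eq:T}, and extend stream $a$ to $T_a$ groups if it is shorter. For element sampling, adjust the totals as in Section~\ref{sec:eff}.
\item Output \eqref{eq:est}, with base estimator \eqref{eq:baseRR}, \eqref{eq:baseLRR}, \eqref{eq:baseOR} or \eqref{eq:baseLOR}.
\end{enumerate}

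\noindent\textbf{Properties}: unbiased, with error below $A$ and exact ratio of average sample sizes. Sample size and number of stages: Theorem~\ref{th:main}. Efficiency: Corollary~\ref{cor:eff}. Optimality: Theorem~\ref{th:threshold}.

\section{Variance of the base estimators}
\label{app:var}

This appendix proves Lemma~\ref{lem:base}. Let $\mathcal F_N$ be the $\sigma$-field generated by $S_N$ and the samples after the $N$-th. These $\sigma$-fields decrease with $N$. Condition on $\mathcal F_N$, with $N\ge1$ and $S_N=s$.

If $s=0$, then $(D_{N-1},\Lambda_{N-1})=(D_N,\Lambda_N)$. If $s\ge1$, sample $N$ is a success with probability $s/N$, and
\[
(D_{N-1},\Lambda_{N-1})=
\begin{cases}
(N/s,\ H_{s-1}-H_{N-1})&\text{with probability }s/N,\\
(N/(s+1),\ H_s-H_{N-1})&\text{with probability }1-s/N.
\end{cases}
\]
The first line is also correct for $s=1$, because then $\tau_1=N$. In all cases the conditional mean is $(D_N,\Lambda_N)$.

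Both sequences are thus reverse martingales. They start at the square integrable variables $D_0=\tau_1$ and $\Lambda_0=-H_{\tau_1-1}$, whose means are $1/p$ and $-\sum_{j\ge1}q^j/j=\log p$. This proves unbiasedness. They converge in $L^2$, and by the law of large numbers the limits are those same constants. The variance at index $n$ is therefore the sum over $N>n$ of the expected conditional variances of the step from $N$ to $N-1$. For $D$, $\Lambda$ and $\Lambda-\Lambda'$ these conditional variances are, respectively,
\begin{equation}
\label{eq:condvar}
\frac{N-s}{s(s+1)^2},\qquad\frac{N-s}{N^2s},\qquad\frac1{s(N-s)}=\frac1N\left(\frac1s+\frac1{N-s}\right)
\end{equation}
when $0<s<N$, and they are zero otherwise.

For $D_n$, use the identities
\begin{gather}
\label{eq:shift}
(N-s)\Pr[S_N=s]=Nq\Pr[S_{N-1}=s]=\frac qp(s+1)\Pr[S_N=s+1],\\
\notag
p\sum_{N>n}\Pr[S_N=s+1]=\Pr[S_{n+1}\le s+1].
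\end{gather}
In the second, both sides are the probability that success number $s+2$ comes after sample $n+1$. They give
\[
p^2\Var[D_n]=q\sum_{s\ge1}\frac{\Pr[S_{n+1}\le s+1]}{s(s+1)}=q\,\E\left[\frac1{\max\{S_{n+1}-1,1\}}\right].
\]
For integers $s\ge0$, $1/\max\{s-1,1\}$ is at most $3/(s+1)$, and also at most $1/(s+1)+8/((s+1)(s+2))$. Now \eqref{eq:varD} follows from \eqref{eq:bin}.

For $s\ge1$ one has $1/s\le1/(s+1)+3/((s+1)(s+2))$. By \eqref{eq:bin}, for $j=N-1$ and for $j=N$,
\[
\sum_{s\ge1}\frac{\Pr[S_j=s]}s\le\frac1{Np}+\frac3{N^2p^2}.
\]
Combining this with \eqref{eq:condvar} and \eqref{eq:shift}, and treating failures in the same way,
\[
\Var[\Lambda_n]\le\sum_{N>n}\left(\frac q{N^2p}+\frac{3q}{N^3p^2}\right),\qquad
\Var[\Lambda_n-\Lambda_n']\le\sum_{N>n}\left(\frac1{N^2pq}+\frac3{N^3p^2q^2}\right).
\]
Since $\sum_{N>n}N^{-2}\le1/n$ and $\sum_{N>n}N^{-3}\le1/(2n^2)$, these yield \eqref{eq:varL} and \eqref{eq:varLL}.

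\section{Lower bound on the excess sample size}
\label{app:loss}

This appendix proves Proposition~\ref{prop:loss}. Consider a procedure in $\mathcal P(A,\varepsilon)$, with $A\le1/2000$ and $\varepsilon\le1$. Fix $p_2=1/2$, and give $p_1$ the prior density $\alpha2^\alpha p_1^{\alpha-1}$ on $(0,1/2)$, where $\alpha\in(0,1]$ will tend to $0$. Then $\E[p_1]\to0$.

Let $S$ count the successes among the $N=l_1G$ samples from population $1$. Since $l_1p_1V=1+O(p_1)$, Wald's identity gives
\[
\E[S]=\E[p_1N]\le\sigma+o(1),\qquad\sigma=(1+\varepsilon)/A.
\]
With $g$ and $\chi$ as in the proof of Lemma~\ref{lem:conc}, let $B$ be the infimum, over all estimates, of the posterior mean of $\chi^2$. Thus $\E[B]\le A$. The posterior density of $p_1$ is proportional to $p_1^{S+\alpha-1}(1-p_1)^{N-S}$ on $(0,1/2)$.

Suppose $S\le2$. The posterior density of $y=\log p_1$ is $\e^{(S+\alpha)y}$ times a non-increasing function. Integrating it up to any point shows that it is at most $S+\alpha\le3$. As $\mathrm dg/\mathrm dy\ge1$, the density of $g$ is also at most $3$. The condition $|\chi|\le1/20$ confines $g$ to an interval shorter than $1/6$, which has posterior probability at most $1/2$. Hence $B\ge1/800$.

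Suppose $S=s\ge3$ is fixed, and let $N\to\infty$ and $\alpha\to0$. The posterior density of $y=Np_1$ is proportional to $y^{s+\alpha-1}(1-y/N)^{N-s}$ on $(0,N/2)$. This function tends to $y^{s-1}\e^{-y}$ and is dominated by $2^s(1+y)y^{s-1}\e^{-y}$. Let $Y$ have the gamma distribution with shape $s$. By dominated convergence, $B$ tends to
\[
\Var[\log Y]=\sum_{j\ge s}\frac1{j^2}\quad\text{(LRR, LOR)},\qquad
1-\frac{\E[1/Y]^2}{\E[1/Y^2]}=\frac1{s-1}\quad\text{(RR, OR)}.
\]
Both limits are strictly greater than $\phi(s)=1/s+1/(2s^2)$.

Let $\ell$ be the tangent line at $\sigma$ to the convex decreasing function $\phi$. Then $\ell\le\phi$ and $\ell(0)\le2A+3A^2/2\le1/800$, and $\ell(s)>0$ for only finitely many integers $s\ge0$. The two cases above thus provide an $n_0$ such that, for all small $\alpha$, $B\ge\ell(S)$ outside the event $\{S\ge3,\ N<n_0\}$. That event has probability at most $n_0\E[p_1]\to0$. Therefore
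\[
A\ge\E[B]\ge\ell(\E[S])-o(1)\ge\phi(\sigma)-o(1).
\]
Letting $\alpha\to0$ and multiplying by $\sigma$ gives $\varepsilon\ge1/(2\sigma)=A/(2(1+\varepsilon))\ge A/4$.

\end{document}
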